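# Safe Policy Improvement with Baseline Bootstrapping: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Baseline bootstrapping makes a batch reinforcement learning algorithm defer to a baseline policy wherever data are scarce. The manuscript that introduced it states two safety theorems, one value-based and one policy-based. We prove the first at full strength from Hoeffding's inequality and one scalar inequality. The second cannot be proved as stated, because it is false: a four-state example refutes it, together with its published version and a recent sharpening. We then prove the same inequality, with the same threshold, constant and confidence, for the algorithm that copies the logged action frequencies instead of the baseline probabilities. This corrected theorem assumes that the data consist of enough complete baseline episodes.

## 1. Introduction

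In batch Reinforcement Learning (RL), a policy is trained on logged transitions and deployed without further trials. Safe policy improvement (SPI) asks that, with high probability, it perform almost as well as the baseline it replaces, or better (Thomas et al., 2015; Petrik et al., 2016).

SPI with Baseline Bootstrapping (SPIBB) was introduced in (Anonymous, 2018). We call this manuscript [S] and prefix its statement numbers with S. It claims a loss of at most $2\epsilon V_{max}/(1-\gamma)$ for a value-based algorithm (Theorem S3) and for a policy-based algorithm (Theorem S5). Each claim is derived from a near-optimality statement (Theorems S2 and S4). Section 2 sets up the notation.

Section 3 states our results. Theorems S2 and S3 receive a shorter proof with nothing weakened. For Theorems S4 and S5 we necessarily fall short of this goal, and we prove corrected statements instead. We then compare with earlier work.

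Section 4 shows that Theorems S4 and S5 are false, even when the baseline generated the data. Section 5 lists open questions. The proofs of the positive results are in the Appendix.

## 2. Background

### 2.1. The MDP framework

Let $M^*=\langle\mathcal X,\mathcal A,R^*,P^*,\gamma\rangle$ be a finite Markov Decision Process (MDP) with bounded random rewards, $|\mathcal A|\ge2$ and $\gamma\in[0,1)$. As in [S], episodes start in a state $x_0$ whose only action $a_0$ performs the random initialization, and $\mathcal X$ contains a terminal state $x_f$ of value $0$. A *pair* is a non-terminal state together with an action available there.

We write $V^\pi_M$ and $Q^\pi_M$ for the value functions, $\rho(\pi,M)=V^\pi_M(x_0)$ for the performance, and $\pi_b$ for the baseline. The constant $V_{max}$ bounds the absolute discounted return of every feasible path from every state. For $v:\mathcal X\to\mathbb R$, the *backup* of $v$ is
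$$Bv(x,a)=\mathbb E\left[r+\gamma v(x')\mid x,a\right].$$

### 2.2. Datasets and thresholds

The dataset consists of transitions $(x_i,a_i,r_i,x_i')$. We write $n(\cdot)$ for the number of transitions that start from a given pair, state, or set of these. For $\epsilon>0$ and $\delta\in(0,1)$, the thresholds of [S] are
$$N_\wedge=\frac2{\epsilon^2}\log\frac{|\mathcal X||\mathcal A|2^{|\mathcal X|}}{\delta},\qquad N_\perp=\frac2{\epsilon^2}\log\frac{2|\mathcal X||\mathcal A|}{\delta}.$$
Pairs with $n(x,a)<N_\wedge$ are *bootstrapped* and form the set $\mathfrak B$. The others are *known*.

The maximum likelihood model is $\widehat M$. At an observed pair, its backup $\widehat Bv(x,a)$ is the sample mean of $r_i+\gamma v(x_i')$. An unobserved pair receives a fixed default reward $c$, and either terminates or loops. This convention matters only in Section 4.

Probabilities are over the dataset, with $M^*$ fixed. We use two sampling models.

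- **Fixed counts.** The counts are constants. The transitions recorded at a pair are independent draws, and so are the baseline returns recorded there. This is the model in which [S, Appendix A.1] applies its concentration inequalities.
- **Baseline episodes.** The data are $m$ independent complete episodes of $\pi_b$, which is assumed to terminate almost surely. The counts and $\mathfrak B$ are then random.

## 3. SPI with Baseline Bootstrapping

### 3.1. Proof methodology

We never estimate rewards and transitions separately. We only estimate backups of functions in a box. Let $v^-(x)$ and $v^+(x)$ be the infimum and supremum of the returns of feasible paths from $x$, and put
$$\mathcal V=\prod_{x\in\mathcal X}[v^-(x),v^+(x)].$$

**Lemma 1 (Box of returns).** *The box $\mathcal V$ has at most $2^{|\mathcal X|-1}$ vertices. It contains the value function in $M^*$ of every policy, stationary or not. For every $v\in\mathcal V$ and every feasible transition, $|r+\gamma v(x')|\le V_{max}$.*

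*Proof.* The coordinate at $x_f$ is $0$, and a value is an average of returns. Prefixing a feasible transition to a feasible path from $x'$ gives a feasible path, so $|r+\gamma v^\pm(x')|\le V_{max}$. □

Backups are affine in $v$, so a bound on their error only needs checking at the vertices.

### 3.2. Value-based SPIBB

Let $\tilde M$ be $M^*$, except that each bootstrapped pair terminates with reward $Q^{\pi_b}_{M^*}(x,a)$. Its estimate $\widehat{\tilde M}$ agrees with $\widehat M$ at known pairs. At a bootstrapped pair it terminates with reward $\widehat Q^{\pi_b}(x,a)$, the mean of the recorded baseline returns. The algorithm $Q^{\pi_b}$-SPIBB-1 returns an optimal policy $\pi^\odot_{val}$ of $\widehat{\tilde M}$.

**Theorem 1 (Near optimality; Theorem S2).** *With fixed counts, suppose that $n(x,a)\ge N_\perp$ on $\mathfrak B$. With probability at least $1-\delta$,*
$$\rho(\pi^\odot_{val},\tilde M)\ge\max_\pi\rho(\pi,\tilde M)-\frac{2\epsilon V_{max}}{1-\gamma}.$$

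**Theorem 2 (Safe policy improvement; Theorem S3).** *Under the same assumptions and on the same event,*
$$\rho(\pi^\odot_{val},\tilde M)\ge\rho(\pi_b,M^*)-\frac{2\epsilon V_{max}}{1-\gamma}.$$

The assumption on the counts is that of Proposition S1. Lemma 1 and Appendix A form the whole proof. Appendix C is a supplement: it allows random counts and overlapping returns, at confidence $1-2\delta$.

### 3.3. Policy-based SPIBB

Let $\Pi_b$ be the set of policies with $\pi(a|x)=\pi_b(a|x)$ on $\mathfrak B$. The algorithm $\Pi_b$-SPIBB maximizes $\rho(\cdot,\widehat M)$ over $\Pi_b$. Theorem S5 asserts that, with probability at least $1-\delta$, its output satisfies
$$\rho(\pi^\odot_{pol},M^*)\ge\rho(\pi_b,M^*)-\frac{2\epsilon V_{max}}{1-\gamma}.\tag{1}$$
Theorem S4 asserts the same with any policy of $\Pi_b$ in place of $\pi_b$. Neither restricts the counts or the behavioural policy.

The gap lies between Equations 55 and 58 of [S]. The one-step errors are bounded only at known pairs, but the matrix $(\mathbb I-\gamma P_1\pi)^{-1}$ also collects those of bootstrapped pairs. Two policies of $\Pi_b$ can reach a bootstrapped pair with different probabilities, so these errors do not cancel.

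The guarantee is recovered if the algorithm copies what the baseline did in the data. This variant is due to Simão et al. (2020).

> **Algorithm 1: $\widehat\Pi_b$-SPIBB**
>
> 1. Set $\widehat\pi_b(a|x)=n(x,a)/n(x)$ at visited states. Choose it arbitrarily elsewhere.
> 2. Let $\widehat\Pi_b$ be the set of policies with $\pi(a|x)=\widehat\pi_b(a|x)$ on $\mathfrak B$.
> 3. Return $\widehat\pi\in\operatorname{argmax}_{\pi\in\widehat\Pi_b}\rho(\pi,\widehat M)$.

**Theorem 3 (Near $\widehat\Pi_b$-optimality).** *Suppose that the data are $m\ge N_\wedge$ baseline episodes. With probability at least $1-\delta$,*
$$\rho(\widehat\pi,M^*)\ge\max_{\pi\in\widehat\Pi_b}\rho(\pi,M^*)-\frac{(2+\gamma)\epsilon V_{max}}{1-\gamma}.$$

**Theorem 4 (Safe policy improvement of $\widehat\Pi_b$-SPIBB).** *Under the same assumption and on the same event,*
$$\rho(\widehat\pi,M^*)\ge\rho(\pi_b,M^*)-\frac{2\epsilon V_{max}}{1-\gamma}+\left[\rho(\widehat\pi,\widehat M)-\rho(\widehat\pi_b,\widehat M)\right].$$
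*The bracket is non-negative, so $\widehat\pi$ satisfies (1).*

The comparison is with the true baseline, and bootstrapped pairs may have any count, including zero. When $x_0$ is not revisited, $m\ge N_\wedge$ says that $(x_0,a_0)$ is known, which Equations 62–63 of [S] also require. With fewer episodes, one can return $\pi_b$.

The proof rests on a conservation law: in complete episodes, every arrival at a non-terminal state is followed by a departure. It implies that a policy of $\widehat\Pi_b$ can spend much time at a state of $\widehat M$ only if the data visited that state often.

### 3.4. Discussion

We know of no proof of Theorems S2 and S3 other than that of [S]. Table 1 compares it with ours. That proof also uses $R_{max}+\gamma V_{max}\le V_{max}$ (its Equations 29–30), where $R_{max}$ bounds the rewards. Under its convention $V_{max}\le R_{max}/(1-\gamma)$, this holds only in the case of equality. Lemma 1 covers every admissible $V_{max}$.

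| Step | Proof in [S] | Appendix A |
|---|---|---|
| Known pairs | Imported $L_1$ bound, separate reward bound, Hölder's inequality | Hoeffding's inequality at the vertices of $\mathcal V$ |
| Bootstrapped pairs | Hoeffding's inequality | The same |
| Error propagation | Split policy, matrix inverse, norm bound | $t\le\epsilon+\gamma t$ |
| Baseline value in $\tilde M$ | A proposition and a corollary | Switching from $\pi_b$ to $\pi_b$ changes nothing |

*Table 1: The two proofs of the value-based theorems.*

The published version of [S] states the policy-based theorem with constant $4$ and argues through semi-MDPs (Laroche et al., 2019, Theorem 2). Engelen et al. (2026, Theorem 3.1) avoid semi-MDPs and state a tighter bound. Section 4 contradicts both statements, although we have not traced the faulty step in those two proofs. The bounds of Wienhöft et al. (2023) build on the published theorem and should be re-examined.

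The closest result to Theorem 4 is that of Simão et al. (2020). They invoke the published theorem and add a term of order $\frac{R_{max}}{1-\gamma}\sqrt{|\mathcal X||\mathcal A|/m}$ for estimating the baseline. Theorem 4 needs neither that theorem nor that term.

Scholl et al. (2022) refuted an assumption behind Soft-SPIBB, using a well-sampled pair that leads to many poorly sampled ones. They quote the $\Pi_b$-SPIBB guarantee as valid. Our first counterexample has a similar shape. Many rare actions are also used by Liu (2026) against a KL-regularized plug-in policy. Mou & Qian (2024) study evaluation of the logging policy from complete trajectories under incomplete coverage.

Our tools are classical. The union bound over vertices is the idea behind the $L_1$ inequality of Weissman et al. (2003). Lemma 2 and identity (7) are forms of the simulation lemma (Kearns & Singh, 2002). The union bound in Appendix B.1 is weighted in the manner of Occam's razor bounds (Blumer et al., 1987). The balance of visit counts and the eligibility traces of Appendix C are familiar from temporal-difference learning (Sutton, 1988).

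## 4. Counterexamples

### 4.1. Four-state setting

Let $\mathcal X=\{x_0,x,y,x_f\}$, $\mathcal A=\{1,\dots,k\}$, $\gamma=1/2$ and $V_{max}=R_{max}=1$. Transitions and rewards are deterministic.

| State | Action | Next state | Reward | Baseline probability |
|---|---|---|---|---|
| $x_0$ | $a_0$ | $x$ | $0$ | $1$ |
| $x$ | $1$ | $y$ | $0$ | $1/2$ |
| $x$ | $a\ge2$ | $x_f$ | $s$ | $1/2$ if $a=2$, otherwise $0$ |
| $y$ | any $a$ | $x_f$ | $u_a$ | $1/k$ |

Fix $\delta<1/2$ and $\epsilon<1/64$. Inequality (1) then allows a loss of $4\epsilon<1/16$.

In both examples below, the true values of actions $1$ and $2$ at $x$ are the same for all policies of $\Pi_b$, and they differ by $1/4$. Always playing the worse one therefore loses $\gamma\cdot\frac12\cdot\frac14=\frac1{16}$ against the baseline.

### 4.2. $\Pi_b$-SPIBB failure on baseline data

**Proposition 1.** *For each default convention of Section 2.2, one can choose $k$, the rewards and $m\ge N_\wedge$ so that, with probability at least $0.99$ over $m$ baseline episodes, every output of $\Pi_b$-SPIBB loses $1/16$.*

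*Proof.* Choose $\sigma\in\{-1,1\}$ with $\sigma c\le0$. Set $s=\sigma/4$ and $u_a=\sigma$ for all $a$. Here $N_\wedge=2\epsilon^{-2}\log(64k/\delta)$ is logarithmic in $k$, so we can choose $k$ such that $m=\lceil4N_\wedge\rceil<k/4$.

By Chebyshev's inequality, actions $1$ and $2$ are each played at least $m/4\ge N_\wedge$ times at $x$, except with probability at most $4/m<0.01$. On this event, $\Pi_b$ allows any mixture of these two actions at $x$, and no other action there.

Let $\pi\in\Pi_b$ and $t=\sigma V^\pi_{\widehat M}(y)$. Every unobserved action at $y$ keeps probability $1/k$, so the observed ones have total probability at most $m/k$. Since $\sigma c\le0$,
$$t\le \frac mk+\frac12\max(t,0),\qquad\text{hence}\qquad t\le\frac{2m}k<\frac12.$$
Action $2$ has value $\sigma/4$ in both MDPs, whereas
$$\sigma Q^\pi_{\widehat M}(x,1)=\frac t2<\frac14<\frac12=\sigma Q^\pi_{M^*}(x,1).$$
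The model thus ranks the two actions in the wrong order under every $\pi\in\Pi_b$. Every maximizer plays the worse one with probability $1$. □

This refutes Theorem S5, and also Theorem S4 because $\pi_b\in\Pi_b$. The loss remains $1/16$ as $\epsilon\to0$, so no larger constant repairs them. The losses allowed by Laroche et al. (2019, Theorem 2) and Engelen et al. (2026, Theorem 3.1) are at most a constant times $\epsilon$ on this example, so those statements fail as well.

### 4.3. Failure of every estimator on other data

For an arbitrary behavioural policy, a better estimator does not help.

**Proposition 2.** *There are two environments and a dataset common to both such that, for every estimated MDP, some $\Pi_b$-optimal policy of that MDP loses $1/16$ in one of the two environments.*

*Proof.* Take $k=2$, $s=u_1=0$ and $u_2=\pm1$. Sample every pair $\lceil N_\wedge\rceil$ times, except $(y,2)$, which is never sampled. The data do not depend on the sign of $u_2$.

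Policies of $\Pi_b$ are uniform at $y$ and free at $x$. Optimizing over $\Pi_b$ is therefore an ordinary MDP problem with a choice only at $x$, and it has a solution that is deterministic there. The true values of the two actions are $\pm1/4$ and $0$, so this solution plays the worse action for one of the two signs. □

## 5. Conclusion and future work

The value-based guarantee of SPIBB follows from Hoeffding's inequality and a bound on the largest value error. The policy-based guarantee is false as stated. On at least $N_\wedge$ baseline episodes, its inequality holds once the logged frequencies replace the baseline probabilities.

Proposition 1 needs a very large action set. It does not contradict the experiments of [S], and it leaves room for a guarantee for the original algorithm, on baseline data, with a threshold polynomial in $|\mathcal A|$. We also leave open whether $2+\gamma$ can be lowered to $2$ in Theorem 3.

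## A. Proofs for $Q^{\pi_b}$-SPIBB-1 (Section 3.2)

In all appendices we rescale the rewards so that $V_{max}=1$, and we write $H=1/(1-\gamma)$ and $\kappa=|\mathcal X||\mathcal A|$.

### A.1. Concentration

By Hoeffding's inequality (Hoeffding, 1963), the mean of $n$ independent variables in $[-1,1]$ is more than $\epsilon$ away from its expectation with probability at most $2e^{-n\epsilon^2/2}$.

At a known pair, apply it to $r_i+\gamma v(x_i')$ for each vertex $v$ of $\mathcal V$. The failure probability is at most $2^{|\mathcal X|}e^{-N_\wedge\epsilon^2/2}=\delta/\kappa$. At a bootstrapped pair, apply it to the returns. The failure probability is at most $2e^{-N_\perp\epsilon^2/2}=\delta/\kappa$. So, with probability at least $1-\delta$,
$$|\widehat Bv-Bv|\le\epsilon\quad\text{at every known pair, for all }v\in\mathcal V,\tag{2}$$
$$|\widehat Q^{\pi_b}-Q^{\pi_b}_{M^*}|\le\epsilon\quad\text{at every bootstrapped pair.}\tag{3}$$

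### A.2. Value function error

By the Markov property, the value of $\pi$ in $\tilde M$ is the value in $M^*$ of the following strategy: follow $\pi$ until a bootstrapped pair has been played, then switch to $\pi_b$. Hence $V^\pi_{\tilde M}\in\mathcal V$ and $\rho(\pi_b,\tilde M)=\rho(\pi_b,M^*)$.

**Lemma 2.** *Under (2) and (3), every policy satisfies $|\rho(\pi,\widehat{\tilde M})-\rho(\pi,\tilde M)|\le\epsilon H$.*

*Proof.* Let $Q,V$ be the values of $\pi$ in $\tilde M$, and $Q',V'$ its values in $\widehat{\tilde M}$. Let $t$ be the maximum of $|Q'-Q|$ over all pairs, so that $|V'-V|\le t$.

If the maximum is attained at a bootstrapped pair, then $t\le\epsilon\le\epsilon H$ by (3). Otherwise it is attained at a known pair, where
$$t=|\widehat BV'-BV|\le|\widehat BV-BV|+|\widehat BV'-\widehat BV|\le\epsilon+\gamma t.$$
Again $t\le\epsilon H$. □

### A.3. Near optimality and safe policy improvement

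*Proof of Theorems 1 and 2.* For every policy $\pi$, Lemma 2 and the optimality of $\pi^\odot_{val}$ give
$$\rho(\pi^\odot_{val},\tilde M)\ge\rho(\pi^\odot_{val},\widehat{\tilde M})-\epsilon H\ge\rho(\pi,\widehat{\tilde M})-\epsilon H\ge\rho(\pi,\tilde M)-2\epsilon H.$$
Maximizing over $\pi$ gives Theorem 1. Taking $\pi=\pi_b$ gives Theorem 2. □

*Remark.* Suppose that the bound in (2) also holds at every bootstrapped pair with $\pi_b(a|x)>0$. For $\pi\in\Pi_b$, repeat Lemma 2 with $M^*$ and $\widehat M$, maximizing over the pairs with $\pi(a|x)>0$. The inequality $t\le\epsilon+\gamma t$ then always applies, and the chain above yields the conclusions of Theorems S4 and S5. A hypothesis of this kind is what the proof in [S] lacks.

## B. Proofs for $\widehat\Pi_b$-SPIBB (Section 3.3)

Here the data are $m\ge N$ baseline episodes, where $N=N_\wedge$.

### B.1. Concentration

We use the following form of the inequality of Hoeffding (1963) and Azuma (1967), which tolerates random counts.

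**Lemma 3.** *Let $Y_i\in[-1,1]$ be adapted to a filtration $(\mathcal F_i)$. Let $c_i\in[0,1]$ be $\mathcal F_{i-1}$-measurable, with almost surely finitely many non-zero. For $\lambda,L>0$, with probability at least $1-e^{-L}$,*
$$\sum_ic_i\big(Y_i-\mathbb E[Y_i|\mathcal F_{i-1}]\big)\le\frac\lambda2\sum_ic_i+\frac L\lambda.$$

*Proof.* Hoeffding's lemma states that $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2/2}$ for $Y\in[-1,1]$. Since $c_i^2\le c_i$, the partial products of
$$\exp\big(\lambda c_i(Y_i-\mathbb E[Y_i|\mathcal F_{i-1}])-\lambda^2c_i/2\big)$$
form a non-negative supermartingale starting at $1$. By Fatou's lemma the full product has mean at most $1$. Apply Markov's inequality. □

For a set $F$ of pairs and a set $G$ of non-terminal states, define
$$\xi(F,v)=\sum_{i:(x_i,a_i)\in F}\big[r_i+\gamma v(x_i')-Bv(x_i,a_i)\big],$$
$$\eta(G)=\sum_{i:x_i\in G}\big[V^{\pi_b}_{M^*}(x_i)-r_i-\gamma V^{\pi_b}_{M^*}(x_i')\big].$$
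The terms of $\xi$ are centred given the history up to $(x_i,a_i)$, and those of $\eta$ given the history up to $x_i$. By Lemma 1, Lemma 3 applies to $\pm\xi(F,v)$ and to $\eta(G)$ for fixed $F$, $G$ and $v\in\mathcal V$, with indicators as weights.

Put $q=e^{-N\epsilon^2/2}=\delta/(\kappa2^{|\mathcal X|})$ and $\beta=\log\kappa/(2\epsilon N)$, so that $0<\beta\le\epsilon/4$. For a set $J$ of pairs, let $F_{G,J}$ be the set of pairs outside $J$ whose state is in $G$.

**Lemma 4.** *With probability at least $1-\delta$, inequality (2) holds, and for all $G$, $J$ and $v\in\mathcal V$,*
$$|\xi(F_{G,J},v)|\le\epsilon\,n(F_{G,J})+\beta N|J|+(\epsilon/2-\beta)N,\tag{4}$$
$$\eta(G)\le\epsilon\,n(G)/2+\epsilon N/2.\tag{5}$$

*Proof.* It suffices to consider the vertices of $\mathcal V$. There are at most $2^{|\mathcal X|}$ choices of a vertex and a sign, and $2^{|\mathcal X|-1}$ sets $G$.

For (2), take $\lambda=\epsilon$ and $e^{-L}=q$. For each pair $z$ this gives $|\xi(\{z\},v)|\le\epsilon(n(z)+N)/2$, which is at most $\epsilon n(z)$ if $z$ is known. The total failure probability is at most
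$$(\kappa-|\mathcal A|)\,2^{|\mathcal X|}q\le\delta-2\delta/\kappa.$$

For (4), take $\lambda=2\epsilon$ and $L=N\epsilon^2+(|J|-1)\log\kappa$, so that $e^{-L}=q^2\kappa^{1-|J|}$. Since $\sum_J\kappa^{-|J|}\le(1+1/\kappa)^\kappa<3$, the total failure probability is at most
$$2^{|\mathcal X|}\,2^{|\mathcal X|-1}\cdot3\kappa q^2=\frac{3\delta^2}{2\kappa}.$$

For (5), take $\lambda=\epsilon$ and $e^{-L}=q$. The total failure probability is at most $2^{|\mathcal X|-1}q=\delta/(2\kappa)$.

The three bounds sum to at most $\delta$. □

### B.2. Occupancy bounds

Fix $\pi\in\widehat\Pi_b$. Let $d(x)$ be the expected discounted number of visits to a non-terminal state $x$ when $\pi$ runs in $\widehat M$ from $x_0$, and let $d(x,a)=d(x)\pi(a|x)$. Then
$$\sum_xd(x)\le H,\qquad\sum_{x\ne x_0}d(x)\le\gamma H.$$

At a visited state, $\pi$ plays only observed actions. Every observed successor is itself visited or terminal. So $d$ is supported on visited states and observed pairs, and all sums below range over these. Put $w(x)=d(x)/n(x)$. By the definition of $\widehat\pi_b$,
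$$d(x,a)/n(x,a)=w(x)\quad\text{if }(x,a)\in\mathfrak B\text{, or if }\pi=\widehat\pi_b.\tag{6}$$

**Lemma 5 (Counts dominate occupancies).** *We have $w(x)\le\gamma H/N$ for $x\ne x_0$. If $\pi=\widehat\pi_b$, then $w(x)\le1/N$ for all $x$.*

*Proof.* Counting arrivals at a visited state $y$, first in the model and then in the data, gives
$$d(y)=\mathbf 1_{y=x_0}+\sum_{i:x_i'=y}\gamma\,\frac{d(x_i,a_i)}{n(x_i,a_i)},\qquad n(y)=m\mathbf 1_{y=x_0}+\sum_{i:x_i'=y}1.$$
Thus $w(y)$ is the average of the numbers $\gamma d(x_i,a_i)/n(x_i,a_i)$, together with $m$ copies of $1/m$ if $y=x_0$.

Let $W=\max_xw(x)>0$. A bootstrapped transition contributes a number at most $\gamma W$, by (6). A known transition contributes a number at most $\gamma H/N$. Hence $W\le\max(1/m,\gamma W,\gamma H/N)$. As $\gamma<1$ and $m\ge N$, this gives $W\le H/N$. For $y\ne x_0$, every number in the average is then at most $\gamma H/N$.

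If $\pi=\widehat\pi_b$, then (6) applies to every transition. Hence $W\le\max(1/m,\gamma W)$, so $W\le1/m\le1/N$. □

### B.3. Value function error

For any $v$ with $v(x_f)=0$, telescoping along a trajectory of $\widehat M$ gives
$$\rho(\pi,\widehat M)-v(x_0)=\sum_{x,a}d(x,a)\big[\widehat Bv(x,a)-v(x)\big].\tag{7}$$

**Lemma 6.** *On the event of Lemma 4,*
$$|\rho(\pi,\widehat M)-\rho(\pi,M^*)|\le(1+\gamma/2)\,\epsilon H\quad\text{for all }\pi\in\widehat\Pi_b,\tag{8}$$
$$\rho(\pi_b,M^*)-\rho(\widehat\pi_b,\widehat M)\le(1-\gamma/2)\,\epsilon H.\tag{9}$$

*Proof of (8).* Take $v=V^\pi_{M^*}\in\mathcal V$. By the Bellman equation, the right side of (7) equals $\sum_{x,a} d(x,a)(\widehat Bv-Bv)(x,a)$.

Let $\mathfrak B_x$ be the set of bootstrapped pairs at $x$. It is empty at $x_0$, because $m\ge N$. By (2) and (6),
$$|\rho(\pi,\widehat M)-\rho(\pi,M^*)|\le\epsilon\sum_{(x,a)\notin\mathfrak B}d(x,a)+\sum_{x\ne x_0}w(x)\,\sigma\,\xi(\mathfrak B_x,v),$$
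where $\sigma\in\{-1,1\}$ is the sign of the difference on the left. Define the excess at $x$ by
$$e(x)=\sigma\,\xi(\mathfrak B_x,v)-\epsilon\,n(\mathfrak B_x)-\beta\,n(x).$$

Let $G=\{x\ne x_0:e(x)>0\}$, and let $J$ be the set of known pairs with state in $G$. Then $F_{G,J}=\bigcup_{x\in G}\mathfrak B_x$ and $N|J|\le n(G)$. Inequality (4) holds for all $G$, $J$ and $v$ simultaneously, so it applies to these data-dependent choices. It gives $\sum_{x\in G}e(x)\le(\epsilon/2-\beta)N$. Using (6) and Lemma 5,
$$\begin{aligned}|\rho(\pi,\widehat M)-\rho(\pi,M^*)|&\le\epsilon\sum_xd(x)+\beta\sum_{x\ne x_0}d(x)+\sum_{x\in G}w(x)e(x)\\&\le\epsilon H+\beta\gamma H+(\epsilon/2-\beta)\gamma H\\&=(1+\gamma/2)\,\epsilon H.\end{aligned}$$

*Proof of (9).* Take $\pi=\widehat\pi_b$ and $v=V^{\pi_b}_{M^*}$ in (7). By (6), the left side of (9) equals $\sum_xw(x)\eta(\{x\})$.

Now put $e(x)=\eta(\{x\})-\epsilon n(x)/2$ and $G=\{x:e(x)>0\}$. Inequality (5) gives $\sum_{x\in G}e(x)\le\epsilon N/2$. By Lemma 5,
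$$\sum_xw(x)\eta(\{x\})\le\frac\epsilon2\sum_xd(x)+\frac1N\sum_{x\in G}e(x)\le\frac{\epsilon H}2+\frac\epsilon2=(1-\gamma/2)\,\epsilon H.\qquad\square$$

### B.4. Near optimality and safe policy improvement

*Proof of Theorem 3.* For $\pi\in\widehat\Pi_b$ we have $\rho(\widehat\pi,\widehat M)\ge\rho(\pi,\widehat M)$. Apply (8) to both policies. □

*Proof of Theorem 4.* Apply (8) to $\widehat\pi$ and add (9). The two errors sum to $2\epsilon H$, so
$$\rho(\widehat\pi,M^*)-\rho(\pi_b,M^*)\ge\rho(\widehat\pi,\widehat M)-\rho(\widehat\pi_b,\widehat M)-2\epsilon H.$$
Finally, $\rho(\widehat\pi,\widehat M)\ge\rho(\widehat\pi_b,\widehat M)$ because $\widehat\pi_b\in\widehat\Pi_b$. □

## C. $Q^{\pi_b}$-SPIBB-1 on baseline episodes

Returns that follow two visits to a pair in the same episode overlap, so they are not independent. The value-based bounds still hold.

**Proposition 3.** *Let the data be baseline episodes, and let $\widehat Q^{\pi_b}$ average the returns after all visits. With probability at least $1-2\delta$, if $n(x,a)\ge N_\perp$ on $\mathfrak B$, then the inequalities of Theorems 1 and 2 hold.*

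*Proof.* The first step of Lemma 4, which does not use $m\ge N_\wedge$, gives (2) except with probability $\delta$.

Write $Q=Q^{\pi_b}_{M^*}$ and $Y_i=r_i+\gamma Q(x_i',a_i')$, where $a_i'$ is the next action and $Q(x_f,\cdot)=0$. As in Lemma 1, $Y_i\in[-1,1]$. Its mean given the history up to $(x_i,a_i)$ is $Q(x_i,a_i)$.

Fix a pair $z$. Put $c_i=(1-\gamma)\sum_j\gamma^{i-j}$, where $j$ ranges over the visits to $z$ in the episode of $i$ with $j\le i$. Then $c_i\in[0,1]$ and $\sum_ic_i\le n(z)$. Telescoping each return gives
$$(1-\gamma)\,n(z)\big(\widehat Q^{\pi_b}(z)-Q(z)\big)=\sum_ic_i\big(Y_i-Q(x_i,a_i)\big).$$
Apply Lemma 3 with both signs, $\lambda=\epsilon$ and $L=N_\perp\epsilon^2/2$. The right side is at most $\epsilon(n(z)+N_\perp)/2$ in absolute value, except with probability $\delta/\kappa$.

Hence, except with probability $\delta$, every pair with $n(z)\ge N_\perp$ satisfies $|\widehat Q^{\pi_b}(z)-Q(z)|\le\epsilon H$. This is all that the proof of Lemma 2 needs at bootstrapped pairs, and Appendix A.3 applies unchanged. □
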